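# On the Optimal Use of Memory for Forecasting Under-Resolved Navier–Stokes Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural operators that use past states outperform Markovian ones when a PDE is observed at low resolution. For nonlinear equations, it has not been known how large this advantage can be or how many past states it requires. We answer both questions for the Navier–Stokes and Euler equations in two and three dimensions. For flows of Hölder regularity $\alpha\in(0,1)$, we determine the smallest worst-case error with which any model can forecast the next coarse frame from $K$ previous ones. The bounds match up to constants in the resolution, time step and viscosity simultaneously, apart from a logarithm in one borderline case. Each added frame gains a full order in the time step until $K$ reaches $(1+\alpha)/(1-\alpha)$, which is two for Kolmogorov turbulence. Beyond that point, further frames improve the rate only if the time step is shorter than the dissipation time. An explicit model attains the optimum: a Markovian solver, corrected by a linear memory carried along particle paths.

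## 1 Introduction

A model trained on coarse snapshots of a fluid does not see the eddies below its grid, although these eddies act on the scales it does see. The Mori–Zwanzig formalism suggests that past snapshots can supply some of the missing information.

Buitrago Ruiz, Marwah, Gu and Risteski (2024) tested this idea on neural operators. They found that memory helps below a cutoff resolution that depends on the viscosity, that the gain tracks the unresolved energy, and that longer windows do better. Their theorem shows that the memory term can be large for one linear equation. It compares two particular reduced equations, so it leaves open how the *best* model with memory compares with the *best* model without it.

We solve this problem for incompressible flow. Our contributions are the following.

- We determine the minimax one-step error as a function of window length, resolution, time step and viscosity (Theorem 1). The lower bound uses exact smooth solutions and holds for every architecture.
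- We give an explicit optimal model. Its memory moves with the fluid. At the usual CFL time step, the same rule applied at fixed points loses the entire gain (Proposition 1).
- We show that the saturation of memory persists for very long windows (Theorem 2).
- We compute how much resolution memory is worth (Proposition 2), and show that aliasing can remove its worst-case benefit (Proposition 3). For Euler flows of Kolmogorov regularity with time step $1/N$, a Markovian model needs resolution at least of order $N^{3/2}$ to match three frames at resolution $N$.

## 2 Related Work

Optimal forecasts of coarse variables are the subject of optimal prediction (Chorin et al., 2000) and ideal large-eddy simulation (Langford & Moser, 1999). Wang et al. (2024) prove limitations of closure models for long-time statistics. Hur et al. (2026) bound the gain from memory from above by the spectral tail. Armegioiu (2026) and Kong (2026) study memory in learned surrogates, and Polemitis et al. (2026) compute exact memory dimensions for a linear upwind scheme. Delay embeddings give exact closures on attractors (Robinson, 2005; Kalantarov et al., 2021), but they use generic observables and windows that grow with the attractor dimension. To our knowledge, matching bounds on the benefit of memory were not known for any nonlinear PDE.

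The closest analysis is that of Isett (2023), which builds on Chemin (1992). For Hölder solutions of the Euler equations, Isett shows that each frequency band evolves on its own turnover time when viewed along the coarse flow. He also obtains the exponent $2\alpha/(1-\alpha)$ for the energy. Isett (2025), which we have not been able to consult, treats smooth observables, and Chang (2026) studies viscous trajectories. Our upper bound rests on Isett's principle, and we claim no novelty for $(1+\alpha)/(1-\alpha)$ as an exponent of inviscid time regularity. What is new here is the forecasting law, including its dependence on viscosity, the optimal model and the lower bounds.

We borrow three further ideas. Comparing a rough flow with an exact smooth one in a negative norm comes from the gluing step in the proof of Onsager's conjecture (Isett, 2018; Buckmaster et al., 2019). Averaging along particle paths was introduced into subgrid modeling by Meneveau et al. (1996). Flows with a passive third component are a classical source of examples (DiPerna & Majda, 1987).

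## 3 Preliminaries

### 3.1 The Navier–Stokes Equations

Let $d\in\{2,3\}$, let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $\mathbb P$ be the Leray projection. For $\nu\ge0$ we consider

$$\partial_tu+\mathbb P\operatorname{div}(u\otimes u)=\nu\Delta u,\qquad \operatorname{div}u=0.\tag{1}$$

Fix $\alpha\in(0,1)$. Kolmogorov's theory of turbulence corresponds to $\alpha=1/3$.

**Definition 1 (Time scales).** Put

$$s=\frac{1+\alpha}{1-\alpha},\qquad \tau_\lambda=\lambda^{-(1-\alpha)},\qquad \lambda_\nu=\nu^{-1/(1+\alpha)},\qquad t_\nu=\tau_{\lambda_\nu}=\nu^{1/s}.$$

Here $\tau_\lambda$ is the turnover time at wavenumber $\lambda$, and $\tau_\lambda^s=\lambda^{-1-\alpha}$. We call $\lambda_\nu$ the dissipation wavenumber and $t_\nu$ the dissipation time. For $\nu=0$ they equal $\infty$ and $0$.

**Definition 2 (Coarse observation).** Fix a smooth radial function $\chi$ with $\chi(\xi)=1$ for $|\xi|\le2/3$ and $\chi(\xi)=0$ for $|\xi|\ge1$. Let $S_\lambda$ be the Fourier multiplier $\chi(\xi/\lambda)$. For an integer $N\ge2$, the observation at resolution $N$ is $\bar u=S_Nu$.

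### 3.2 Forecasting with Memory

A model receives $K$ frames, spaced by a time step $h$, and predicts the next one. It is Markovian if $K=1$.

**Definition 3 (Admissible flow).** An admissible flow is a continuous distributional solution of (1) on $[-t_\nu,Kh]\times\mathbb T^d$ with $\|u(t)\|_{C^\alpha}\le1$ for all $t$.

The interval begins at $-t_\nu$ so that the first frame does not lie in a viscous initial layer. No energy inequality is assumed.

**Definition 4 (Optimal error).** For $1\le p\le\infty$, let

$$E_K(N,h,\nu)=\inf_{\mathcal G}\ \sup_{u\text{ admissible}}\big\|\mathcal G\big(\bar u(0),\bar u(h),\dots,\bar u((K-1)h)\big)-\bar u(Kh)\big\|_{L^p}.$$

The infimum is over all maps $\mathcal G$, which may depend on all the parameters.

In Mori–Zwanzig terms, $E_K$ measures the part of the unresolved dynamics that no memory of length $K$ can recover. Unless stated otherwise, constants depend only on $\alpha$, $K$ and $\chi$.

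## 4 The Benefit of Memory: a Sharp Law

**Theorem 1 (Optimal error with memory).** *Let $d\in\{2,3\}$, $0<\alpha<1$ and $K\ge1$. There is $c_0>0$ such that the following holds for all $N\ge2$, $h>0$, $\nu\ge0$ and $1\le p\le\infty$. Put $t_*=\max(h,t_\nu)$ and assume $t_*\le c_0\tau_N$. Then*

$$E_K(N,h,\nu)\asymp\begin{cases}N\,h^K\,\tau_N^{\,s-K},&K<s,\\ N\,h^K\,t_*^{\,s-K},&K>s.\end{cases}\tag{2}$$

*If $K=s$, then $Nh^s\lesssim E_K\lesssim Nh^s\log(\tau_N/t_*)$. The lower bounds hold already for smooth flows.*

The upper bound is proved in Appendix A and the lower bound in Appendix B.

**Remark 1.** The hypothesis says that the flow is under-resolved and that the time step is shorter than the turnover time of the smallest resolved eddy. For large $N$, the latter is much weaker than the CFL condition $h\lesssim1/N$.

**Remark 2.** The best Markovian model has error $E_1\asymp Nh\cdot N^{-2\alpha}$. This is the Courant number times the largest possible unresolved energy. It supports the use of unresolved energy as an indicator by Buitrago Ruiz et al. (2024).

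**Remark 3.** While $K<s$, each added frame multiplies the error by a factor of order $h/\tau_N$. For $K>s$ the factor is of order $\min(1,h/t_\nu)$. Hence, if $h\ge t_\nu$, the error saturates at $Nh^s$. This floor is produced by eddies whose turnover time is about one time step. The number of useful frames depends on the spectral slope alone. It diverges as $\alpha\to1$, which is the $k^{-3}$ spectrum at which Lorenz (1969) located the transition in predictability.

For $\alpha=1/3$, $h=1/N$ and large $N$, the theorem gives the following orders.

| Frames | $\nu\le N^{-2}$ | $N^{-2}\le\nu\le c_0^2N^{-4/3}$ |
|---|---|---|
| $K=1$ | $N^{-2/3}$ | $N^{-2/3}$ |
| $K=2$ | $N^{-1}$, up to $\log N$ | $N^{-1}$, up to $\log N$ |
| $K\ge3$ | $N^{-1}$ | $N^{-1}(N\sqrt\nu)^{2-K}$ |

## 5 An Optimal Architecture: Memory along Particle Paths

Let $v^N$ be the smooth solution of (1) with initial value $\bar u(0)$, and let $X^N(t,a)$ be its particle paths. The Markovian forecast is $S_Nv^N$. Its residual

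$$r=\bar u-S_Nv^N$$

is known at the $K$ observed times. We extrapolate the residual along each path $x(t)=X^N(t,a)$:

$$\hat u\big(x(Kh)\big)=\underbrace{S_Nv^N\big(Kh,x(Kh)\big)}_{\text{Markovian term}}+\underbrace{\sum_{l=1}^K(-1)^{l+1}\binom Kl\,r\big((K-l)h,\,x((K-l)h)\big)}_{\text{memory term}}.\tag{3}$$

Appendix A shows that $\hat u$ attains the upper bounds of Theorem 1 in $L^\infty$. Thus a fixed linear convolution in time suffices, provided that it follows the fluid.

**Proposition 1 (Memory at fixed points).** *Let $\nu=0$ and $h=1/N$. If the paths in (3) are replaced by constant paths, then for every fixed $K$ and all large $N$ the worst-case error is $\gtrsim N^{-2\alpha}\asymp E_1$.*

## 6 Window Length, Resolution and Aliasing

The results of this section and Proposition 1 are proved in Appendix C.

### 6.1 Memory Window Length

The constants in Theorem 1 depend on $K$, which leaves room for a slow gain from very long windows. For three-dimensional Euler flows we rule this out.

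**Theorem 2 (Saturation).** *Let $d=3$ and $\nu=0$. There is $c>0$ such that, if $h\le c\tau_N$, then*

$$E_K\asymp Nh^s\qquad\text{for all }\ s<K\le(\tau_N/h)^{2/(1-\alpha)}.$$

*All constants are independent of $K$.*

For $\alpha=1/3$ and $h=1/N$, a window of $N$ frames, covering a full large-eddy turnover, improves on three frames by at most a constant factor.

### 6.2 Memory versus Resolution

**Proposition 2 (Markovian models at higher resolution).** *There is $c>0$ with the following properties.*

*(a) Let $\nu=0$, $N'\ge N$ and $h\le c\tau_{N'}$. Every map that predicts $S_Nu(h)$ from $S_{N'}u(0)$ has worst-case error $\gtrsim Nh(N')^{-2\alpha}$. To reach the error $O(Nh^s)$, a Markovian model therefore needs $N'\gtrsim h^{-1/(1-\alpha)}$.*

*(b) Let $0<\nu\le1$, $N\ge\lambda_\nu$ and $h\le ct_\nu$. Then $E_1\lesssim_m\lambda_\nu^{-\alpha}(\lambda_\nu/N)^m$ for every $m$.*

Part (b) gives a cutoff resolution, growing as the viscosity falls, above which little error is left for memory to remove.

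### 6.3 Aliasing

Buitrago Ruiz et al. (2024) list aliasing as a direction for further study. Let $E_K^{\rm grid}$ be the optimal error, in the maximum norm, when the inputs and the target are the unfiltered values of $u$ on the grid $(2\pi/N)\mathbb Z^d$.

**Proposition 3 (Point samples).** *If $\nu=0$ and $(K+1)h\le\pi/N$, then $E_K^{\rm grid}\asymp h^\alpha$, with constants independent of $K$.*

In this regime, repeating the last frame is already optimal up to a constant.

## 7 Conclusion and Future Work

We have determined how much memory can improve the forecast of an under-resolved incompressible flow, how many frames this takes, and how to use them.

The results concern worst-case, one-step errors with exact observations. They do not address training, observation noise or long rollouts, and their agreement with experiments on other equations is only qualitative. We also do not know whether the logarithm at $K=s$ is necessary. An average-case law for stationary turbulence would be a natural next step.

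## Appendix A. The Upper Bound

We use the following classical facts (see Majda & Bertozzi, 2002; Bahouri et al., 2011).

- For $\nu\ge0$ and smooth data, (1) has a unique smooth solution. It persists as long as $\int\|\nabla v\|_\infty dt<\infty$ and depends smoothly on parameters in the data.
- For $\nu>0$, bounded solutions of (1) are determined by their initial values.
- If $(\partial_t+v\cdot\nabla-\nu\Delta)f=F$, then $\|f(t)\|_\infty\le\|f(0)\|_\infty+\int_0^t\|F\|_\infty$. We call this the maximum principle.

**Notation.** For $j\ge0$ let $f_j=(S_{2^{j+1}}-S_{2^j})f$. Its spectrum lies in $\frac23 2^j\le|\xi|\le2^{j+1}$, and $f$ equals its mean plus $\sum_jf_j$. Let $T_jf=\mathbb Pf_j$. Admissible flows satisfy $\|u_j\|_\infty\lesssim2^{-\alpha j}$.

For a Schwartz function $\Phi$, put $\Phi_\mu=\mu^d\Phi(\mu\,\cdot)$. The operators $S_\mu$ and $T_j$ are convolutions over $\mathbb R^d$ with kernels of this form, with $\mu=2^j$ in the second case.

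Given $\lambda\ge1$, let $\rho_j=\min(1,\lambda2^{-j})$. Let $v^0,w^0$ be divergence-free fields, with $w^0$ of mean zero. We say that the pair $(v^0,w^0)$ *has scale $\lambda$* if, for every $m\ge0$,

$$\|v_j^0\|_\infty\lesssim_m2^{-\alpha j}\rho_j^m,\qquad\|w_j^0\|_\infty\lesssim_m2^j\lambda^{-1-\alpha}\rho_j^m.\tag{4}$$

To such a pair we attach the solution $v$ of (1) with data $v^0$, its flow $X$, and the solutions of

$$\partial_tw+\mathbb P(v\cdot\nabla w+w\cdot\nabla v)=\nu\Delta w,\qquad\partial_t\eta=\nabla v(t,X)\eta+w(t,X),\tag{5}$$

with $w(0)=w^0$ and $\eta(0)=0$. If $w^0$ is the derivative of $v^0$ with respect to a parameter, then $w$ and $\eta$ are the corresponding derivatives of $v$ and $X$.

With $D=\partial_t+v\cdot\nabla$, define

$$[f]_n=\max_{0\le i\le n}\ \tau_\lambda^i\sup_t\|D^if(t)\|_\infty.$$

This norm measures the time derivatives of $f(t,X(t,a))$. The proof below uses Lemmas 1–4, which follow it.

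**Proof of the upper bound in Theorem 1.** Write $\delta_h^Kg=\sum_{l=0}^K(-1)^{K-l}\binom Klg(lh)$. Then

$$|\delta_h^Kg|\le\min\big(2^K\|g\|_\infty,\ h^K\|g^{(K)}\|_\infty\big).$$

The error of (3) at $x(Kh)$ is $\delta_h^K[r(t,x(t))]$. We estimate it by restoring the unresolved scales one at a time.

*Step 1: a family of solutions.* Let $u^0=u(0)$. The pair $(S_\lambda u^0,\lambda\partial_\lambda S_\lambda u^0)$ has scale $\lambda$. If $\nu>0$ and $0\le\theta\le1$, Lemma 3 shows that the pair

$$\big(S_{\lambda_\nu}u^0+\theta(u^0-S_{\lambda_\nu}u^0),\ \ u^0-S_{\lambda_\nu}u^0\big)\tag{6}$$

has scale $\lambda_\nu$. The constants in (4) depend only on $\alpha,\chi,m$, so Lemma 1 applies to all these pairs with a single $c_1\le1$.

Define $\Lambda$ by $\tau_\Lambda=\max(Kh/c_1,t_\nu)$. Then $\tau_\Lambda\asymp t_*$, and $N\le\Lambda\le\lambda_\nu$ if $c_0$ is small. For $N\le\lambda\le\Lambda$, the solution $v^\lambda$ with data $S_\lambda u^0$ exists on $[0,Kh]$. With $w^\lambda=\lambda\partial_\lambda v^\lambda$,

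$$r=\int_N^\Lambda S_Nw^\lambda\,\frac{d\lambda}\lambda+S_N(u-v^\Lambda).\tag{7}$$

*Step 2: the contribution of one scale.* Let $X^\lambda$ be the flow of $v^\lambda$. Integrating the bound on $\eta$ from Lemma 1 gives

$$|\partial_t^i(X^\lambda-X^N)|\lesssim\int_N^\lambda\frac{\tau_\mu^{-i}}{\mu}\,\frac{d\mu}\mu\le\frac{\tau_\lambda^{-i}}N,\qquad0\le i\le K.\tag{8}$$

Let $\Phi_N$ be the kernel of $S_N$, and put $z(t,b)=X^N(t,a)-X^\lambda(t,b)$. Since $S_N=S_NS_{2N}$ and $X^\lambda$ preserves volume,

$$g_\lambda(t):=S_Nw^\lambda(t,x(t))=\int_{\mathbb R^d}\Phi_N(z(t,b))\,(S_{2N}w^\lambda)\big(t,X^\lambda(t,b)\big)\,db.$$

By (8) and Lemma 1,

$$|\partial_t^iz|\lesssim\tau_\lambda^{-i}(|a-b|+1/N),\qquad|a-b|\lesssim|z|+1/N.$$

So Lemma 4 applies to the kernel. Lemma 1 also gives $[S_{2N}w^\lambda]_K\lesssim N\lambda^{-1-\alpha}=N\tau_\lambda^s$. By the Leibniz rule, $|g_\lambda^{(K)}|\lesssim N\tau_\lambda^{s-K}$. The integral in (7) therefore contributes at most

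$$CNh^K\int_{\tau_\Lambda}^{\tau_N}\tau^{s-K}\,\frac{d\tau}\tau\tag{9}$$

to the error.

*Step 3: the remainder.* Suppose first that $\tau_\Lambda=Kh/c_1$, so that $t_*\asymp h$. By Lemma 2, the last term of (7) is $O(N\tau_\Lambda^s)=O(Nh^Kt_*^{s-K})$.

Otherwise $\Lambda=\lambda_\nu$. By uniqueness, the solutions attached to (6) connect $v^\Lambda$ at $\theta=0$ to $u$ at $\theta=1$. Their flows satisfy (8) with $\lambda=\Lambda$, because integrating $\eta$ over $\theta$ adds only $O(\tau_\Lambda^{-i}/\Lambda)$. Hence Step 2 applies for each $\theta$. Integrating over $\theta$, the last term of (7) again contributes $O(Nh^Kt_*^{s-K})$.

Adding this to (9) proves the upper bound in all three cases. ∎

**Lemma 1 (Derivatives along paths).** *Let $1\le\lambda\le\lambda_\nu$ and $\tau=\tau_\lambda$, and let $(v^0,w^0)$ have scale $\lambda$. Then $v$ exists on $[0,c_1\tau]$, where $c_1>0$ depends only on $\alpha$, $\chi$ and the constant for $v^0$ in (4) with $m=2$. On this interval $X(t,\cdot)$ is uniformly bi-Lipschitz. For all $n,m\ge0$ and $\mu\ge1$, with constants depending on $n$ and $m$,*

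$$[v_j]_n\lesssim2^{-\alpha j}\rho_j^m,\qquad[w_j]_n\lesssim2^j\lambda^{-1-\alpha}\rho_j^m,\tag{10}$$

$$[S_\mu w]_n\lesssim\mu\lambda^{-1-\alpha},\qquad|\partial_t^n\nabla X|\lesssim\tau^{-n},\qquad|\partial_t^n\eta|\lesssim\tau^{-n}/\lambda.\tag{11}$$

*Proof.* The dyadic blocks satisfy

$$(D-\nu\Delta)v_j=[v\cdot\nabla,T_j]v=:F_j,\qquad(D-\nu\Delta)w_j=[v\cdot\nabla,T_j]w-T_j(w\cdot\nabla v)=:G_j.$$

We first record two consequences of Lemma 5, valid in any norm to which it applies. Taking $w=v$ there gives

$$\|F_j\|\lesssim L\sum_{k\ge j-3}2^{j-k}\|v_k\|.\tag{12}$$

Next, let $e_j=2^j\lambda^{-1-\alpha}\rho_j^m$. Suppose that $v$ obeys the first bound of (10) in the given norm, for all exponents, and that $L\lesssim1/\tau$. Then

$$\|G_j\|\lesssim\tau^{-1}e_j\sup_k\frac{\|w_k\|}{e_k}.\tag{13}$$

Indeed, in the first sum of Lemma 5 we have $e_k\asymp e_j$. In the second, $2^{j-k}e_k\le e_j$ and $\sum_k\ell_k\lesssim1/\tau$. In the third, $\ell_j\lesssim\tau^{-1}\rho_j^m$ and $\sum_{k<j}e_k\lesssim2^j\lambda^{-1-\alpha}$.

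*The case $n=0$.* Let $Z_q(t)=\sup_j2^{qj}\|v_j(t)\|_\infty$ and $L(t)=\sum_j2^j\|v_j(t)\|_\infty$. For $q\ge\alpha$, we have $Z_q(0)\lesssim\lambda^{q-\alpha}$. By (12) and the maximum principle,

$$Z_q(t)\le Z_q(0)+C_q\int_0^tLZ_q.$$

Put $Z=Z_\alpha+\lambda^{\alpha-2}Z_2$. Splitting the sum at $2^j=\lambda$ gives $L\lesssim Z/\tau$, so $Z(t)\le Z(0)+C\tau^{-1}\int_0^tZ^2$. Hence $v$ exists on an interval $[0,c_1\tau]$ on which $L\lesssim1/\tau$. In particular $X(t,\cdot)$ is bi-Lipschitz there.

Gronwall's inequality now gives $Z_q\lesssim\lambda^{q-\alpha}$ for all $q\ge\alpha$, which is (10) for $v$. The bound for $w$ follows from (13), the maximum principle and Gronwall's inequality.

*Induction.* Suppose that (10) holds at order $n$ and that $|\partial_t^i\nabla X|\lesssim\tau^{-i}$ for $i\le n$. We verify the hypotheses of Lemma 5 for the norm $[\cdot]_n$. The product bound is the Leibniz rule. For the other two, put $z=X(t,a)-X(t,b)$ and use the identities

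$$(\Phi_\mu*f)(t,X(t,a))=\int\Phi_\mu(z)\,f(t,X(t,b))\,db,$$

$$\big([v\cdot\nabla,\Phi_\mu*]f\big)(t,X(t,a))=\int\partial_t\big(\Phi_\mu(z)\big)\,f(t,X(t,b))\,db.$$

For $i\le n$ we have $|\partial_t^iz|\lesssim\tau^{-i}|a-b|\lesssim\tau^{-i}|z|$. Lemma 4 and the first identity give $[\Phi_\mu*f]_n\lesssim[f]_n$. Consequently

$$[\nabla v]_n\lesssim\sum_j2^j[v_j]_n\lesssim1/\tau.$$

Differentiating $\partial_t\nabla X=\nabla v(t,X)\nabla X$ $n$ times yields $|\partial_t^{n+1}\nabla X|\lesssim\tau^{-n-1}$. Lemma 4 now applies up to order $n+1$, and the second identity gives the commutator bound with $L\lesssim1/\tau$.

Thus (12) and (13) hold in $[\cdot]_n$. Since $\lambda\le\lambda_\nu$, we have $\nu\tau\le\lambda^{-2}$, and so

$$\tau[Dv_j]_n\lesssim(2^j/\lambda)^2[v_j]_n+\tau[F_j]_n,\qquad\tau[Dw_j]_n\lesssim(2^j/\lambda)^2[w_j]_n+\tau[G_j]_n.$$

Using (10) at order $n$ with exponent $m+2$ proves (10) at order $n+1$.

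Summing (10) gives $[S_\mu w]_n\lesssim\mu\lambda^{-1-\alpha}$ and $[w]_n\lesssim\lambda^{-\alpha}$. By (5), $|\eta|\lesssim\tau\lambda^{-\alpha}=1/\lambda$. Differentiating the equation for $\eta$ gives the remaining bounds. ∎

**Lemma 2 (Stability of the coarse scales).** *Let $u$ be admissible and $1\le\lambda\le\lambda_\nu$. Let $v$ solve (1) with data $S_\lambda u(0)$. For $0\le t\le\min(Kh,c_1\tau_\lambda)$,*

$$\|S_N(u-v)(t)\|_\infty\lesssim N\lambda^{-1-\alpha}.$$

*Proof.* The difference $w=u-v$ has mean zero and satisfies

$$(D-\nu\Delta)w_j=G_j-T_j\operatorname{div}(w\otimes w),$$

with $G_j$ as above. Let $W(t)=\lambda^{1+\alpha}\sup_j2^{-j}\|w_j(t)\|_\infty$. Then $W$ is bounded and $W(0)\lesssim1$. The blocks of both $u$ and $v$ are $O(2^{-\alpha j})$, so

$$\|w\|_\infty\lesssim\sum_j\min\big(W2^j\lambda^{-1-\alpha},\,2^{-\alpha j}\big)\lesssim\lambda^{-\alpha}W^{\alpha/(1+\alpha)}.$$

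Since $2\alpha\le1+\alpha$, the quadratic term is $O(2^j\lambda^{-2\alpha}(1+W))$. The maximum principle and (13) with $m=0$ give

$$W(t)\lesssim1+\tau_\lambda^{-1}\int_0^t(1+W).$$

Hence $W\lesssim1$. Summing over $2^j\lesssim N$ finishes the proof. ∎

**Lemma 3 (Viscous smoothing).** *If $\nu>0$ and $u$ is admissible, then for every $m\ge0$,*

$$\|u_j(0)\|_\infty\lesssim_m2^{-\alpha j}\min(1,\lambda_\nu2^{-j})^m.$$

*Proof.* Fix $j$. Put $v=S_{2^j}u$, $w=u-v$ and $M_j(t)=\sum_{k\ge j-3}\|u_k(t)\|_\infty$. Then

$$(\partial_t+v\cdot\nabla-\nu\Delta)u_j=[v\cdot\nabla,T_j]u-T_j(w\cdot\nabla v)-T_j\operatorname{div}(w\otimes w).$$

We have $\sum_l2^l\|v_l\|_\infty\lesssim2^{(1-\alpha)j}$ and $\|w\|_\infty\lesssim M_j\lesssim2^{-\alpha j}$. Applying Lemma 5 to the commutator and bounding the other two terms directly, the right side is $O(2^{(1-\alpha)j}M_j)$.

Let $x(t)$ be any integral curve of $v$, and let $U(t,y)=u_j(t,x(t)+y)$. Since $|v(t,x(t)+y)-v(t,x(t))|\lesssim2^{(1-\alpha)j}|y|$,

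$$|(\partial_t-\nu\Delta)U|\lesssim2^{(1-\alpha)j}(1+2^j|y|)M_j.$$

The spectrum of $U$ lies in the $j$-th annulus. The heat kernel $H_t$, smoothly localized in frequency to a neighborhood of that annulus, satisfies

$$\int(1+2^j|y|)\,|H_t(y)|\,dy\lesssim e^{-c\nu4^jt},$$

by scaling and integration by parts in its Fourier integral. Let $q\ge1$ be an integer, and apply Duhamel's formula at $y=0$ on $[t-t_\nu/q,\,t]$. Using $\nu t_\nu=\lambda_\nu^{-2}$, we obtain

$$\|u_j(t)\|_\infty\lesssim2^{-\alpha j}e^{-c(2^j/\lambda_\nu)^2/q}+(\lambda_\nu2^{-j})^{1+\alpha}\sup_{[t-t_\nu/q,\,t]}M_j.$$

Start from $\|u_j\|_\infty\lesssim2^{-\alpha j}$ on $[-t_\nu,0]$ and apply this inequality $q$ times. Each application gains a factor $(\lambda_\nu2^{-j})^{1+\alpha}$ and shortens the interval by $t_\nu/q$. Since $q$ is arbitrary, the claim follows. ∎

**Lemma 4 (Moving kernels).** *Suppose that $b\mapsto z(t,b)$ preserves Lebesgue measure on $\mathbb R^d$ and that $|\partial_t^iz|\lesssim\tau^{-i}(|z|+1/\mu)$ for $1\le i\le n$. Then, for every Schwartz function $\Phi$,*

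$$\int|\partial_t^i(\Phi_\mu(z))|\,db\lesssim\tau^{-i},\qquad0\le i\le n.$$

*Proof.* By the chain rule,

$$|\partial_t^i(\Phi_\mu(z))|\lesssim\tau^{-i}\mu^d\sum_{q\le i}(1+\mu|z|)^q\,|\nabla^q\Phi(\mu z)|.$$

Integrate, and change variables from $b$ to $z$. ∎

**Lemma 5 (Dyadic interactions).** *Let $v$ and $w$ be divergence-free. Let $\|\cdot\|$ be a norm, and let $L\ge\sum_l2^l\|v_l\|$. Suppose that, for each Schwartz function $\Phi$ and uniformly in $\mu\ge1$,*

$$\|fg\|\lesssim\|f\|\|g\|,\qquad\|\Phi_\mu*f\|\lesssim\|f\|,\qquad\|[v\cdot\nabla,\Phi_\mu*]f\|\lesssim L\|f\|.$$

*Put $\ell_j=\sum_{|l-j|\le1}2^l\|v_l\|$. Then*

$$\|[v\cdot\nabla,T_j]w\|\lesssim L\sum_{|k-j|\le3}\|w_k\|+\sum_{k>j}2^{j-k}\ell_k\|w_k\|+\ell_j\sum_{k<j}2^{k-j}\|w_k\|.$$

*If $w$ has mean zero, $\|T_j(w\cdot\nabla v)\|$ obeys the same bound with the factor $2^{k-j}$ removed from the last sum. The hypotheses hold for the supremum norm at a fixed time.*

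*Proof.* The convolution bound gives $\|\nabla f_k\|\lesssim2^k\|f_k\|$ and $\|T_j\operatorname{div}f\|\lesssim2^j\|f\|$. Decompose $w$ into blocks. Its mean does not contribute to the commutator.

For $|k-j|\le3$, use the commutator hypothesis and $\|\nabla v\|\lesssim L$. For all other $k$ we have $T_jw_k=0$, so the commutator equals $-T_j(v\cdot\nabla w_k)$.

For $k\ge j+4$, only the blocks $v_l$ with $|l-k|\le1$ contribute. Writing $v_l\cdot\nabla w_k$ and $w_k\cdot\nabla v_l$ as divergences bounds both terms by $C2^j\|v_l\|\|w_k\|$.

For $k\le j-4$, only the blocks with $|l-j|\le1$ contribute. The two terms are bounded by $C2^k\|v_l\|\|w_k\|$ and $C2^l\|v_l\|\|w_k\|$ respectively.

Finally, the commutator has kernel $(v(x)-v(y))\cdot\nabla\Phi_\mu(x-y)$, which proves the last assertion. ∎

## Appendix B. The Lower Bound

Zero is an admissible flow. It therefore suffices to construct a smooth admissible flow whose $K$ observed frames vanish and whose next frame is large in $L^1$. We work in two dimensions. For $d=3$, append a zero third component.

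The flow is a fine periodic pattern with a slowly varying amplitude. Its Reynolds stress drives a single resolved mode.

**Proof of the lower bound in Theorem 1.** Angle brackets denote averages.

*Step 1: the data.* Let $\Psi$ and $R$ be as in Lemma 6 below. For $z=(z_0,\dots,z_K)\in\mathbb C^{K+1}$ with $|z|\le1$, put

$$A(\vartheta)=\cos2\vartheta+\sum_{j=1}^K\cos^j(2\vartheta)\operatorname{Re}(z_je^{i\vartheta}).$$

Let $1/\kappa$ be a positive integer and let $0\le\mu\le1$. Let $U(\sigma,y)$ solve (1) with viscosity $\mu$, with periods $2\pi/\kappa$ in $y_1$ and $2\pi$ in $y_2$, and with

$$U(0,y)=\nabla^\perp\big(A(\kappa y_1)\Psi(y)\big)+2\operatorname{Re}\big(-i\kappa z_0e^{i\kappa y_1}\big)\mathbf e_2.$$

To obtain uniform bounds, write $U(\sigma,y)=\mathbf U(\sigma,\kappa y_1,y)$. Here $\mathbf U(\sigma,\vartheta,y)$ solves the same equation on $\mathbb T\times\mathbb T^2$, with $\nabla$ replaced by $\nabla_\kappa=\nabla_y+\kappa\mathbf e_1\partial_\vartheta$. The corresponding Leray projection is orthogonal and commutes with derivatives. The vector field $\mathbf U\cdot\nabla_\kappa$ is divergence-free on $\mathbb T^3$.

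The usual Galerkin construction and Sobolev energy estimates are therefore uniform in $\kappa,\mu,z$. They give $\sigma_{\max}>0$ such that each space-time derivative of $U$ is uniformly bounded on $[0,\sigma_{\max}]$. The solution depends continuously on $z$.

Define $Y$ by $\langle U_2e^{-i\kappa y_1}\rangle=-i\kappa Y$. The pressure does not contribute to this mode, so

$$Y'=\langle U_1U_2e^{-i\kappa y_1}\rangle-\mu\kappa^2Y.\tag{14}$$

For small $\kappa$ we have $Y(0)=z_0$, because $\Psi$ has mean zero. Hence $Y$ is uniformly bounded in $C^{K+1}[0,\sigma_{\max}]$.

*Step 2: the Taylor coefficients of $Y$.* The derivatives $\partial_\sigma^j\mathbf U(0)$, $j\le K$, are trigonometric polynomials of bounded degree, computed recursively from the equation. The symbol of $\mathbb P\operatorname{div}$ is continuous everywhere, including at zero frequency. So these polynomials converge as $\kappa,\mu\to0$, uniformly in $z$, to those for $\kappa=\mu=0$.

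In that limit $\vartheta$ is only a parameter. By the scaling of the Euler equations, the solution is $A(\vartheta)V(A(\vartheta)\sigma,y)$, with $V$ as in Lemma 6.

For small $\kappa$, a trigonometric polynomial of bounded degree has the same average along $\vartheta=\kappa y_1$ as over $\mathbb T^3$. By (14), the vector $(Y^{(j)}(0))_{j=0}^K$ thus converges uniformly to $J(z)$, where

$$J_0(z)=z_0,\qquad J_j(z)=R^{(j-1)}(0)\,\langle A^{j+1}e^{-i\vartheta}\rangle\quad(1\le j\le K).$$

We have $J(0)=0$, since $\cos2\vartheta$ has period $\pi$. For $j\ge1$, the derivative of $J_j$ at $0$ in a direction $\dot A$ is

$$(j+1)R^{(j-1)}(0)\,\langle\cos^j(2\vartheta)\,e^{-i\vartheta}\dot A\rangle.$$

If these all vanish, then $\dot A$ is orthogonal to the functions $\cos^j(2\vartheta)\cos\vartheta$ and $\cos^j(2\vartheta)\sin\vartheta$, $1\le j\le K$. These functions are linearly independent and $\dot A$ lies in their span, so $\dot z_1=\dots=\dot z_K=0$.

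Thus $J$ is a real local diffeomorphism at $0$. Choose $\beta>0$ such that $J^{-1}$ maps the closed ball $B$ of radius $2\beta$ continuously into $\{|z|\le1\}$.

*Step 3: hiding $K$ frames.* Let $\sigma_l=\sigma_0+l\varepsilon$, with $\sigma_0\ge0$, $\varepsilon>0$ and $\sigma_K\le\sigma_{\max}$. Let $F_j(z)$ be $\varepsilon^{-j}$ times the $j$-th forward difference of $Y$ at $\sigma_0$, for $0\le j\le K$. It is an average of $Y^{(j)}$ over $[\sigma_0,\sigma_j]$, so it equals $Y^{(j)}(0)+O(\sigma_K)$.

Hence there is $\delta\in(0,1/6]$ such that $|F-J|\le\beta$ whenever $\kappa,\mu,\sigma_K\le\delta$. The continuous map

$$\zeta\mapsto(0,\dots,0,\beta)+\zeta-F(J^{-1}\zeta)$$

then sends $B$ into itself. Brouwer's theorem gives $z$ with $F(z)=(0,\dots,0,\beta)$. Equivalently,

$$Y(\sigma_0)=\dots=Y(\sigma_{K-1})=0,\qquad Y(\sigma_K)=\beta\varepsilon^K.\tag{15}$$

*Step 4: rescaling.* Let $k=\lceil N/2\rceil$, so that $\chi(k\mathbf e_1/N)=1$ and $2k\ge N$. Let $n$ be a multiple of $k$. For a constant $\gamma>0$, set

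$$u(t,x)=\gamma n^{-\alpha}\,U\!\left(\frac{\gamma(t+t_\nu)}{\tau_n},\,nx\right),\qquad\kappa=\frac kn,\qquad\mu=\frac{(t_\nu/\tau_n)^s}\gamma.$$

Then $u$ solves (1) with viscosity $\nu$. By Step 1, we can fix $\gamma$, independently of $n$, so that $\|u(t)\|_{C^\alpha}\le1/2$. The frames correspond to $\sigma_0=\gamma t_\nu/\tau_n$ and $\varepsilon=\gamma h/\tau_n$. The conditions of Step 3 hold as soon as

$$n\ge CN\qquad\text{and}\qquad\tau_n\ge Ct_*.\tag{16}$$

The field $u$ has mean zero and spectrum in $k\mathbb Z\times n\mathbb Z$. Its only resolved modes are therefore $\pm(k,0)$, and by incompressibility they point along $\mathbf e_2$. By (15), the $K$ observed frames vanish, while

$$\|\bar u(Kh)\|_{L^1}\gtrsim n^{-\alpha}\kappa\,\varepsilon^K\asymp Nh^K\tau_n^{\,s-K}.\tag{17}$$

If $c_0$ is small, some multiples of $k$ satisfy (16). The smallest has $\tau_n\asymp\tau_N$ and the largest has $\tau_n\asymp t_*$. These two choices give all the lower bounds. ∎

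**Lemma 6 (A nondegenerate pattern).** *There is a real trigonometric polynomial $\Psi$ on $\mathbb T^2$, of mean zero, with the following property. If $V$ solves the Euler equations with data $\nabla^\perp\Psi$ and $R(\sigma)=\langle V_1V_2\rangle$, then $R^{(j)}(0)\ne0$ for $0\le j<K$.*

*Proof.* Each $R^{(j)}(0)$ is a polynomial functional of $\Psi$, continuous in $C^\infty$. Suppose that one of them vanishes on all trigonometric polynomials. Then it vanishes on all smooth data, so $R^{(j)}\equiv0$ along every smooth solution of mean zero. Such solutions exist for all real times and conserve energy (Majda & Bertozzi, 2002). Thus $R$ is a bounded polynomial, and hence constant.

Now take $\Psi=\cos y_1+\cos2y_2+\cos(y_1+2y_2)$. Let $c(\sigma)$ be the coefficient of the last term in the stream function of $V$. The vorticity equation gives $c'(0)=3/5$, and $R=-c^2+O(\sigma^2)$. So $R'(0)=-6/5$, a contradiction.

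Hence all $K$ polynomials are nonzero on the trigonometric polynomials of some fixed degree, and so is their product. ∎

## Appendix C. Window Length, Resolution and Aliasing

**Proof of Theorem 2.** For the upper bound, apply Theorem 1 to the last $\lfloor s\rfloor+1$ frames.

For the lower bound, let $k=\lceil N/2\rceil$, $n=4k$ and $\varrho=(\gamma h)^{1/(1-\alpha)}$, where $\gamma$ is a small constant. The assumption on $K$ gives

$$\frac1{N\varrho}\ge\gamma^{-1/(1-\alpha)}\sqrt K.$$

For small $\gamma$, we thus have $k\varrho\le1$, and a square of side $2\pi/n$ contains $Q$ disjoint discs of radius $2\varrho$, where $Q\asymp(n\varrho)^{-2}$ is a positive multiple of $K+1$. Assign each of the angular velocities

$$\Omega_l=\frac{2\pi l}{(K+1)h},\qquad0\le l\le K,$$

to equally many discs. Repeat this square periodically over $\mathbb T^2$.

Fix a smooth function $\zeta$ equal to $1$ on $[0,1]$ and supported in $[0,2)$. Fix a nonzero smooth $b\ge0$ supported in $(1/2,1)$. In a disc with center $x^*$, angular velocity $\Omega$ and polar angle $\vartheta$, put

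$$v=\Omega\,\zeta\!\left(\frac{|x-x^*|}\varrho\right)(x-x^*)^\perp,\qquad\Theta=\gamma\varrho^\alpha e^{ikx_1^*}\,b\!\left(\frac{|x-x^*|}\varrho\right)e^{-i\vartheta+i\Omega(t-Kh)}.$$

Set both fields to zero outside the discs. Then $v$ is a steady Euler flow and $\partial_t\Theta+v\cdot\nabla\Theta=0$. Hence $u=(v,\operatorname{Re}\Theta)$ is a smooth Euler flow on $\mathbb T^3$. At all times $\|u\|_{C^\alpha}\lesssim\varrho^{1-\alpha}/h+\gamma=2\gamma$, so $u$ is admissible for small $\gamma$.

The field $v$ has mean zero and spectrum in $n\mathbb Z^2$. The spectrum of $\Theta$ lies in $(k,0)+n\mathbb Z^2$. So $\bar u$ is determined by the single Fourier coefficient of $\Theta$ at $(k,0)$. Up to a fixed nonzero factor, each disc contributes

$$\varrho^\alpha e^{i\Omega(t-Kh)}\int_0^\varrho b(y/\varrho)\,\mathrm J_1(ky)\,y\,dy$$

to this coefficient, where $\mathrm J_1$ is the Bessel function. The integral is $\asymp k\varrho^3$, and there are $\asymp\varrho^{-2}$ discs. The coefficient is therefore

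$$\frac M{K+1}\sum_{l=0}^Ke^{i\Omega_l(t-Kh)},\qquad|M|\asymp k\varrho^{1+\alpha}\asymp Nh^s.$$

It vanishes at $t=0,h,\dots,(K-1)h$ and equals $M$ at $t=Kh$. Comparison with the zero flow finishes the proof. ∎

**Proof of Proposition 1.** Take the flow $u$ of Appendix B for one frame, with the smallest permitted $n$. Then $\sigma_0=0$ and $\varepsilon\asymp N^{-\alpha}$. For large $N$ the flow exists on $[0,Kh]$. By (15) and the $C^2$ bound on $Y$,

$$Y(l\varepsilon)=l\beta\varepsilon+O(\varepsilon^2),\qquad0\le l\le K.$$

The Galilean transform $\frac12\mathbf e_1+u(t,x-\frac t2\mathbf e_1)$ is admissible, and for it $v^N\equiv\frac12\mathbf e_1$. At time $lh$, the residual has Fourier coefficient $-i\gamma n^{-\alpha}\kappa\,Y(l\varepsilon)\omega^l$ at $(k,0)$, where $\omega=e^{-ikh/2}$.

The $K$-th difference of $l\omega^l$ at $l=0$ is $K\omega(\omega-1)^{K-1}$. Its modulus is bounded below because $kh/2\in[1/4,1/3]$. The error is thus $\gtrsim N^{-\alpha}\varepsilon\asymp N^{-2\alpha}$. ∎

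**Proof of Proposition 2.** (a) Use Appendix B with $K=1$. Take the smallest multiple $n$ of $k$ with $n\ge\max(CN,2N')$. Condition (16) holds if $c$ is small. Since $\nu=0$, we have $z_0=Y(0)=0$.

The function $A$ has degree at most $3$ and $\kappa\le1/6$, so the spectrum of $u(0)$ lies in $|\xi|\ge n/2\ge N'$. Thus $S_{N'}u(0)=0$, while (17) gives $\|S_Nu(h)\|_{L^1}\gtrsim Nh(N')^{-2\alpha}$. The last claim follows from $s-1=2\alpha/(1-\alpha)$.

(b) Let $w^0=u(0)-S_Nu(0)$. By Lemma 3, for $0\le\theta\le1$ the pair

$$\big(S_Nu(0)+\theta w^0,\ (N/\lambda_\nu)^mw^0\big)$$

has scale $\lambda_\nu$. Apply Lemma 1 and integrate over $\theta$. This gives $\|(u-v^N)(h)\|_\infty\lesssim_m\lambda_\nu^{-\alpha}(\lambda_\nu/N)^m$, so the forecast $S_Nv^N(h)$ has the stated error. ∎

**Proof of Proposition 3.** Since $u\otimes u$ is bounded in $C^\alpha$, equation (1) gives $\|\partial_tu_j\|_\infty\lesssim2^{(1-\alpha)j}$. Hence

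$$\|u(t+h)-u(t)\|_\infty\lesssim\sum_j\min\big(h2^{(1-\alpha)j},\,2^{-\alpha j}\big)\lesssim h^\alpha,$$

which is the upper bound.

For the lower bound, let $f$ be a smooth $2\pi/N$-periodic bump with $\|f\|_{C^\alpha}\le1/2$ and $f(-Kh/2)\asymp h^\alpha$. Choose it to vanish at distance $h/2$ or more from $-Kh/2$, modulo the period. The field

$$u=\tfrac12\mathbf e_1+f(x_1-t/2)\,\mathbf e_2$$

is an admissible Euler flow. On the grid it agrees with the constant flow $\frac12\mathbf e_1$ at times $0,\dots,(K-1)h$. At time $Kh$ the two differ by $\asymp h^\alpha$ at every grid point. ∎
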